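\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{Singular arcs and switchings of optimal controls for the heat equation with a remote distributed actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking problem for the linear heat equation in any dimension, with a time-independent target, no control cost, and one bounded control depending on time only. The actuator has a positive analytic profile. Its support and the observation region are semialgebraic sets at a distance $d>0$, and the shortest segments between them lie in the domain. We prove that a singular arc is never adjacent to a bang arc, and that it can begin or end inside the time interval only where the singular control touches a bound tangentially. Thus there is no Fuller-type chattering into an unsaturated singular control.

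Suppose also that the initial state results from a constant control acting for a positive time. For sufficiently wide bounds, the optimal control either keeps that constant value, or is bang-bang with finitely many switchings outside a prescribed neighborhood of the final time. For stabilization on an infinite horizon, by a uniform actuator with connected complement, the number of switchings in the second case grows exponentially in time, at a rate of at least $4\pi/d^2$.
\end{abstract}

\section{Introduction}

Let $0<T\le\infty$, let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain, and let $\Omega_c,\Omega_o$ be open subsets of $\Omega$. We consider the problem
\begin{equation}\label{P}
 {\rm (P)}\qquad \min_{u\in\mathcal U}\Big\{J(u):=\frac12\int_0^T\!\!\int_{\Omega_o}(y(x,t)-y_d(x))^2\dd x\dd t\Big\},
\end{equation}
subject to
\begin{equation}\label{state}
 \partial_ty-\Delta y=g(x)u(t)\ \text{ in }\Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0 .
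\end{equation}
The profile $g$ vanishes outside $\Omega_c$, and $\mathcal U:=\{u\in L^\infty(0,T): u_a\le u\le u_b\}$ with constants $u_a<u_b$.

This is the basic linear-quadratic member of the class studied by Dom\'inguez Corella, Jork and Veliov \cite{DJV}, and earlier by Casas, Mateos and R\"osch \cite{CMR}. Their estimates for the controls rest on growth conditions, or on a bound for the measure of the set where the switching function is small. Such hypotheses are designed for bang-bang solutions, and stability under linear perturbations is indeed tied to that property \cite{DW}; see also the survey \cite{JOV}. But they concern the unknown solution. One would like to read from the data whether the solution is bang-bang, has singular arcs, or chatters.

We address this question when the actuator is at a positive distance $d$ from the observation region. Singular arcs then have infinite order, and finite-dimensional theory suggests that they should be entered by chattering. We prove the following under Assumption \ref{A1}. It covers, for instance, uniform heating with any two disjoint compact semialgebraic bodies inside a convex domain.
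\begin{enumerate}
\item For all data and bounds, no singular arc is adjacent to a bang arc. At an endpoint of a singular arc in $(0,T)$, the singular control equals a bound and has zero derivative. Switchings can accumulate in $(0,T)$ only at Lebesgue points of the control whose value is a bound (Theorem \ref{Tjun}).
\item For sufficiently wide bounds, the control on $[\eps,T-\eps]$ is either singular throughout, or bang-bang with locally finitely many switchings. If the initial state was produced by a constant control, the second case holds on $[0,T-\eps]$, unless that constant is itself optimal (Theorem \ref{Twide}).
\item For $T=\infty$, under Assumption \ref{A2}, a control that is not eventually singular has an exponentially growing number of switchings, and its switching function decays doubly exponentially (Theorem \ref{Trate}).
\end{enumerate}
We do not know whether the saturated junctions left open in item 1 ever occur. Semilinear equations and several controls are not treated.

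For ordinary differential equations, singular arcs of order one can be joined to bang arcs in a stable way \cite{Fel}, and arcs of even order lead to chattering \cite{Ful,MP}, which is a robust phenomenon \cite{Kup,ZB}. Chattering also occurs for a vibrating bar \cite{Man}. Second order conditions adapted to singular arcs of heat and wave equations are given in \cite{ABK}. The results on switching points for the heat equation that are closest to ours concern terminal observation \cite{TW} and minimal time \cite{QWY}; Christof \cite{Chr} showed that the switchings may accumulate at $T$. In those problems the adjoint equation is homogeneous, so the switching function is analytic before $T$. In (P) it fails to be analytic at every switching point, and a different argument is needed.

The proof has two parts. First, at high frequencies the second derivative of $J$ agrees with a variation diminishing convolution, up to a smoothing correction. We move the correction into a finitely smooth reference control. Second, for any such reference control inside the bounds, we compare the solution with square waves of increasing frequency and count sign changes. Several classical ideas enter: the kernels of P\'olya and Schoenberg \cite{HW,Kar}, comparison with square waves in the manner of Kolmogorov, averaging of intersection numbers as in Crofton's formula, Markov's exponential transform \cite{KN}, Nevanlinna's parametrization \cite{Gar}, Wiener--Hopf factorization, and Popov's multiplier.

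Section \ref{S2} collects assumptions and known facts. Section \ref{S3} reduces the optimality system to a scalar equation, which is analyzed in Section \ref{S4}. The main results are in Section \ref{S5}. The Appendix contains the asymptotic analysis of the second derivative.

\section{Assumptions, notations, and known facts}\label{S2}

\begin{Assumption}\label{A1}
The sets $\Omega_c,\Omega_o$ are nonempty, open and semialgebraic, with disjoint closures contained in $\Omega$. Every segment of length $d:=\dist(\Omega_c,\Omega_o)$ from $\bar\Omega_c$ to $\bar\Omega_o$ lies in $\Omega$. Further, $g=g_01_{\Omega_c}$ with $g_0$ real analytic and positive near $\bar\Omega_c$, $y_0\in L^2(\Omega)$, and $y_d\in L^2(\Omega_o)$.
\end{Assumption}

\begin{Assumption}\label{A2}
If $T=\infty$, then $y_d=0$, $u_a<0<u_b$, $g_0=1$, and $\Omega\setminus\bar\Omega_c$ is connected.
\end{Assumption}

Both assumptions are in force throughout. We write $\hat f(\xi)=\int f(t)e^{-i\xi t}\dd t$, and $a(D)$ for the Fourier multiplier with symbol $a$. The norm of $L^\infty(\R)$ is $\|\cdot\|$, the scalar product of $L^2(\Omega_o)$ is $\langle\cdot,\cdot\rangle_o$, and $H^q$ with finite $q$ is a Sobolev space. By $S(f;I)$ we denote the number of sign changes of $f$ on $I$, zeros being ignored. A \emph{cutoff} is a function of Gevrey class $3/2$ with values in $[0,1]$.

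Let $0<\lambda_1\le\lambda_2\le\dots$ satisfy $\lambda_j\sim(\pi j/d)^2$. These numbers will be chosen in Theorem \ref{Tfac}; they are not eigenvalues of the Laplacian. For $l\ge0$ put
\[
 P_l(\xi):=\prod_{j\le l}\Big(1+\frac{\xi^2}{\lambda_j^2}\Big)=\sum_qp_{l,q}\xi^{2q},\qquad P:=P_\infty,\qquad k_l:=\frac{P_l}{P},
\]
\[
 \nu_l(\xi):=\sum_{j>l}\frac{\xi^2}{\lambda_j^2+\xi^2}=-\frac{\xi k_l'(\xi)}{2k_l(\xi)},\qquad s_l^2:=\sum_{j>l}\frac2{\lambda_j^2}.
\]
Comparison of sums with integrals gives $s_l^2\sim{\rm const}\cdot l^{-3}$ and, as $\xi\to\infty$,
\begin{equation}\label{weyl}
 \log P(\xi)\sim d\sqrt{2\xi},\qquad \nu_0(\xi)\sim d\sqrt{\xi/8},\qquad \sum_j\log(1+\xi/\lambda_j)=O(\sqrt\xi).
\end{equation}

The function $k_l$ is the Fourier transform of the convolution $K_l$ of the densities $\frac{\lambda_j}2e^{-\lambda_j|t|}$, $j>l$. Thus $K_l$ is a smooth, even, log-concave probability density with variance $s_l^2$. In particular $K_l\le C/s_l$, and $K_l\ge c/s_l$ on $[-cs_l,cs_l]$. For $z\in L^\infty(\R)$, the functions $z_l:=K_l*z$ satisfy
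\begin{equation}\label{chain}
 z_{l+1}=z_l-\lambda_{l+1}^{-2}z_l'',\qquad z_l=P_l(D)z_0,\qquad z_l\to z\ \text{ in }L^1_{\rm loc}.
\end{equation}
Differentiating one factor of $K_0$ at a time, and using $p_{l,q}\le P(q^2)q^{-4q}$, we get
\begin{equation}\label{gev}
 \|z_0^{(q)}\|\le(Cq^2)^q\|z\|,\qquad 0\le p_{l,q}\le p_{\infty,q}\le(C/q^2)^{2q}\qquad(q\ge1).
\end{equation}
Hence the series $P(D)$ acts locally on functions of Gevrey class $3/2$, produces smooth functions, and acts continuously on holomorphic functions.

Finally, $K_0=G*G(-\cdot)$, where $G$ is a smooth probability density supported in $[0,\infty)$ and $\hat G=\prod_j(1+i\xi/\lambda_j)^{-1}$. The two factors are inverted, as in \eqref{chain}, by the partial products of $\prod_j(1\pm\lambda_j^{-1}\partial_t)$. These products also converge on holomorphic functions.

\section{The optimal control problem}\label{S3}

Problem (P) has a solution $\bar u$ by weak compactness. Since $\langle e^{t\Delta}g,1\rangle_o>0$ for $t>0$, Titchmarsh's convolution theorem shows that the observed state determines the control. Hence $\bar u$ is unique. Let $\bar y,\bar p$ be its state and adjoint state. The switching function is
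\[
 \sigma(t):=\int_\Omega g\,\bar p(t)\dd x=\int_t^T\langle e^{(s-t)\Delta}g,\bar y(s)-y_d\rangle_o\dd s ,
\]
and the optimality condition says that $\bar u=u_a$ where $\sigma>0$ and $\bar u=u_b$ where $\sigma<0$.

\begin{Definition}{\rm
A \emph{bang arc} is an open interval on which $\sigma$ has no zero. A \emph{singular arc} is a maximal open interval on which $\sigma=0$. The control is \emph{regular} on a closed interval if all zeros of $\sigma$ in it have finite order. It is then bang-bang there, with finitely many switchings on each bounded part.}
\end{Definition}

The second derivative of $J$ is governed by the kernel $\int_0^\infty\langle e^{r\Delta}g,e^{(r+|t|)\Delta}g\rangle_o\dd r$. This kernel is even, decays exponentially, and is analytic for $t\neq0$. Its Fourier transform is
\[
 \gamma(\xi):=\int_{\Omega_o}Y_+Y_-\dd x,\qquad Y_\pm:=(\pm i\xi-\Delta)^{-1}g ,
\]
which is holomorphic near $0$ and off the imaginary axis. Let $0\le t_-<t_+\le T$ and $u^\circ:=\bar u1_{(t_-,t_+)}$. The variation of constants formula gives $\sigma=\gamma(D)u^\circ+h$ on $(t_-,t_+)$, where
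\begin{align}\label{h}
 h(t):={}&\int_0^\infty\langle e^{r\Delta}g,e^{(r+t-t_-)\Delta}\bar y(t_-)\rangle_o\dd r
 -\int_0^\infty\langle e^{(r+t_+-t)\Delta}g,e^{r\Delta}\bar y(t_+)\rangle_o\dd r\nonumber\\
 &-\int_0^{t_+-t}\langle e^{r\Delta}g,y_d\rangle_o\dd r+\langle e^{(t_+-t)\Delta}g,\bar p(t_+)\rangle_{L^2(\Omega)} .
\end{align}
The function $h$ is holomorphic for $t_-<\Re t<t_+$. If $t_+=\infty$, only the first term is present, and it decays exponentially.

The geometry enters through the next theorem, which is proved in the Appendix.

\begin{Theorem}\label{Tfac}
There are a sequence $\lambda_j\sim(\pi j/d)^2$ as in Section \ref{S2} and numbers $c_\gamma>0$, $\delta\in(0,\pi/8)$ such that
\[
 \gamma=c_\gamma k_0(1+m),\qquad |m^{(q)}(\xi)|\le C_q(1+|\xi|)^{-6-q}\quad\text{for }|\arg(\pm\xi)|\le\delta,\ q\ge0 .
\]
\end{Theorem}

We fix this sequence from now on.

\begin{Lemma}\label{Lred}
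The function
\begin{equation}\label{v}
 v:=-m(D)u^\circ-c_\gamma^{-1}P(D)h\quad\text{on }(t_-,t_+)
\end{equation}
does not depend on $t_\pm$ and belongs to $H^5_{\rm loc}$. For every closed interval $I\subset(t_-,t_+)$ there is $w\in L^\infty(\R)$ such that
\begin{equation}\label{red}
 \sigma=c_\gamma K_0*w,\qquad w=\bar u-v\qquad\text{near }I.
\end{equation}
In particular, $\bar u=v$ on singular arcs.
\end{Lemma}

\begin{proof}
Take a cutoff $\chi$ supported in $(t_-,t_+)$ and equal to $1$ near $I$, and put $w:=(1+m(D))u^\circ+c_\gamma^{-1}P(D)(\chi h)$. This gives \eqref{red}. By \eqref{chain}, $v=\bar u-c_\gamma^{-1}\lim_lP_l(D)\sigma$, which is independent of $t_\pm$. Choosing $t_+$ finite, we have $u^\circ\in L^2(\R)$, and the regularity follows.
\end{proof}

\begin{Lemma}\label{LWH}
Let $u\in L^\infty(\R)$ have compact support in $[0,\infty)$. If $\gamma(D)u$ agrees on $(0,b)$ with a function analytic near $[0,b)$, then $u=0$ on $(0,b)$.
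\end{Lemma}

\begin{proof}
It suffices to prove that $u=0$ near $0$, since the argument can be repeated at the left end of the support of $u$. Put $m_1:=m\cdot(1-e^{-\xi^2/\Lambda^2})$, with $\Lambda$ so large that $|m_1|\le1/2$ in the double sector of Theorem \ref{Tfac}. Replacing $m$ by $m_1$ changes $\gamma(D)u$ by an entire function.

On the lines through $0$ in that sector, $\log(1+m_1)$ is uniformly bounded in $L^1\cap H^1$. By rotation of the contour, its inverse Fourier transform $\ell$ is holomorphic for $|\arg(\pm t)|<\delta$, and uniformly bounded in $L^1\cap L^\infty$ on the rays. Let $\ell_\pm$ be convolution with $\ell1_{\{\pm t>0\}}$, so that $1+m_1(D)=e^{\ell_-}e^{\ell_+}$. Set
\[
 f:=G*e^{\ell_+}u,\qquad F:=e^{\ell_-}f\in L^1(\R).
\]
Then $f$ is smooth and vanishes for $t\le0$. Inverting $G(-\cdot)$ in the hypothesis, we see that $F$ agrees on $(0,b)$ with a function $F_0$ analytic near $[0,b)$.

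Summing the exponential series along rays gives $f(t)=F(t)+\int_0^\infty\rho(s)F(t+s)\dd s$, with $\rho$ bounded and holomorphic for $|\arg s|<\delta$. For small $t>0$ and fixed $b_1\in(0,b)$,
\[
 f(t)=F_0(t)+\int_0^{b_1-t}\rho(s)F_0(t+s)\dd s+\int_{b_1}^\infty\rho(s-t)F(s)\dd s .
\]
The right-hand side is analytic at $t=0$, while all derivatives of $f$ vanish there. So $f=0$ near $0$. Inverting $G$ and then the causal operator $e^{\ell_+}$ gives $u=0$ near $0$.
\end{proof}

\section{The reduced equation and auxiliary results}\label{S4}

In this section we study \eqref{red} by itself, with $c_\gamma=1$ and the bounds normalized to $\pm1$.

\begin{Assumption}\label{A3}
We have $w\in L^\infty(\R)$, $\sigma=K_0*w$, $v\in\R+H^5(\R)$ and $\|v\|<1$. On a closed interval $I$, the function $u:=w+v$ satisfies $|u|\le1$ and $u\sigma=-|\sigma|$ a.e.
\end{Assumption}

\begin{Theorem}\label{Tcore}
Let Assumption \ref{A3} hold, and let $\sigma\not\equiv0$ on $I$. Then all zeros of $\sigma$ in $I$ have finite order. If $I=[t_0,\infty)$, there are at most $e^{Ct}$ zeros in $[t_0,t]$ for large $t$.
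\end{Theorem}

The proof needs several lemmas.

\subsection{Sign changes and clusters of zeros}

Let $z\in L^\infty(\R)$ and $z_l=K_l*z$. A \emph{path from level $l_0$} is a sequence $(\tau_l)_{l\ge l_0}$ such that, for a fixed sign and some $\delta>0$, we have $\pm z_l\ge\delta$ on the closed segment between $\tau_l$ and $\tau_{l+1}$ for every $l\ge l_0$.

\begin{Lemma}\label{Lsturm}
\begin{enumerate}
\item If $|z_{l_0}(\tau)|>\|z\|s_{l_0}^2/r^2$, there is a path from level $l_0$ that starts at $\tau$ and stays in $[\tau-r,\tau+r]$.
\item Let $(\alpha_l)_{l\ge l_0}$ and $(\tau_l)_{l\ge0}$ be paths with $\sup\alpha_l<\inf\tau_l$. Suppose that for large $l$ both stay in a compact subset of an open interval $I'$ on which $z$ is piecewise constant with finitely many jumps. Then
\[
 S(z_0;[\alpha_{l_0},\tau_0])\le S(z;I')+l_0 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Suppose $z_{l_0}(\tau)>0$. The functions $h_l(t):=z_l(t)-\|z\|r^{-2}((t-\tau)^2+s_l^2)$ obey the recursion in \eqref{chain} and are negative for $|t-\tau|\ge r$. Put $\delta:=h_{l_0}(\tau)/2$. Let $\tau_{l+1}$ maximize $h_l$ on the component of $\{h_l>\delta\}$ containing $\tau_l$. Then $h_{l+1}(\tau_{l+1})\ge h_l(\tau_{l+1})>\delta$, so the construction continues.

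2. Take points $x_0<\dots<x_q$ in $[\alpha_{l_0},\tau_0]$ at which $z_0$ alternates in sign. By appending or replacing a point we may assume $x_q=\tau_0$. We pass from level $l$ to level $l+1$ as follows. Move the last point from $\tau_l$ to $\tau_{l+1}$. It cannot cross its neighbor, where $z_l$ has the opposite sign. Then move the interior points, one after another, to extrema of $z_l$ of the same sign between their neighbors. At these extrema $z_{l+1}$ has the same sign and no smaller modulus, by \eqref{chain}.

For $l<l_0$ we discard the first point at each step. At level $l_0$ we make $\alpha_{l_0}$ the first point, and afterwards move it along its path. For all large $l$ we thus obtain at least $q-l_0$ alternations of $z_l$ in a compact subset of $I'$, with moduli bounded away from zero.

Near a jump of $z$, the function $z_l$ differs uniformly by $o(1)$ from a monotone transition between the two adjacent values. Away from the jumps it converges uniformly to $z$. Hence $S(z;I')\ge q-l_0$.
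\end{proof}

An \emph{$M$-cluster} is a closed interval of length $c_0/M$ that contains at least $M$ zeros of $\sigma$, counted with multiplicity. The constant $c_0>0$ depends only on $(\lambda_j)$ and is fixed in the next proof.

\begin{Lemma}\label{Lclu}
For each $\eps>0$ there is $C_\eps$ with the following property. If $\omega\ge1$, $\nu_l(\omega)\ge3$ and $M\ge C_\eps\sqrt\omega$, then $|K_l*w|\le\eps k_l(\omega)\|w\|$ on every $M$-cluster.
\end{Lemma}

\begin{proof}
Let $\|w\|=1$. By Rolle's theorem $\sigma^{(q)}$ has at least $M-q$ zeros in the cluster. For $q\le M/2$ and small $c_0$, the interpolation remainder formula and \eqref{gev} give there
\[
 |\sigma^{(q)}|\le\frac{(c_0/M)^{M-q}}{(M-q)!}(CM^2)^M\le(2eCc_0)^{M/2}(CM^2)^q .
\]
Let $\phi(q)$ be $0$ for $q\le M/8$, $1$ for $q\ge M/4$, and affine in between. Put $Q:=\sum_q(1-\phi(q))p_{l,q}\xi^{2q}$. By \eqref{weyl} we can fix $c_0$ so that, on the cluster,
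\[
 |Q(D)\sigma|\le(2eCc_0)^{M/2}P(CM^2)\le e^{-M}.
\]

We have $K_l*w=Q(D)\sigma+r(D)w$ with $r=k_l\Pi$ and $\Pi(\xi)=\E\phi(\Sigma)$. Here $\Sigma$ is a sum of independent Bernoulli variables with parameters $\xi^2/(\lambda_j^2+\xi^2)$, $j\le l$. Its mean and variance are at most $\nu_0(\xi)\le C\min\{\xi^2,|\xi|^{1/2}\}$, and $\xi\Pi'=2\operatorname{Cov}(\Sigma,\phi(\Sigma))$. Therefore
\[
 \Pi\le e^{2\nu_0-M/8},\qquad |\xi\Pi'|\le\min\{2\sqrt{\nu_0\Pi},\ 16\nu_0/M\}.
\]
For a small $c>0$ it follows that $|r|+|r'|\le Ce^{-M/32}$ on $|\xi|\le cM^2$.

For $\xi\ge cM^2\ge2\omega$ we have $|\Pi'|\le C/\omega$. Since $\nu_l$ increases and $\nu_l(\xi/2)\ge\nu_l(\xi)/4$,
\[
 k_l(\xi)\le2^{-\nu_l(\xi)/2}k_l(\xi/2),\qquad k_l(\xi/2)\le(2\omega/\xi)^6k_l(\omega).
\]
Hence $|r|+\omega|r'|\le C(\omega/\xi)^6k_l(\omega)$ in this range. The squared $L^1$ norm of the kernel of $r(D)$ is at most $C\omega^{-1}\int(r^2+\omega^2r'^2)\dd\xi$. Consequently
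\[
 |K_l*w|\le CM^2e^{-M/32}+C(\omega/M^2)^{11/2}k_l(\omega)
\]
on the cluster. Since $k_l(\omega)\ge e^{-C\sqrt\omega}$, the claim follows.
\end{proof}

\subsection{Comparison controls}

A \emph{phase} is a function $\vartheta$ with
\[
 \vartheta'(t)=1+\sum_{j=1}^{j_0}\frac{2a_jb_j}{(t-x_j)^2+b_j^2},\qquad a_j\in\mathbb Q,\quad a_j,b_j>0 .
\]
By Poisson's formula and Riemann sums, such derivatives approximate any function $1+f$, $0\le f\in C_c^\infty(\R)$, uniformly on $\R$ together with two derivatives.

Let $N\to\infty$ through the multiples of a common denominator of the $a_j$. Then $\Theta:=e^{iN\vartheta}$ extends to the upper half-plane $\C_+$ as $e^{iNz}$ times a finite Blaschke product, and $|\Theta^{(q)}(z)|\le C_qN^qe^{-N\Im z}$. Define
\begin{equation}\label{psi}
 \omega:=N\vartheta',\qquad\psi_l:=\frac{2N\vartheta''\nu_l(\omega)^2}{\omega^2},\qquad\psi:=\frac{d^2}4\,\frac{\vartheta''}{\vartheta'} .
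\end{equation}
By \eqref{weyl}, $\psi_0\to\psi$ and $\psi_{l+1}-\psi_l=O(N^{-1/2})$, uniformly in $t$ and $l$. In this subsection constants may depend on $v$ and $\vartheta$. All estimates are uniform under translations of $\vartheta$.

Let $\Pi_\pm$ be the projections onto positive and negative frequencies. Write $v=v_\infty+v_1$ with $v_1\in H^5$, and put $\F:=\exp(\frac{i\pi}2(v_\infty+2\Pi_+v_1))$. On $\R$ we have $\arg\F=\pi v/2$, so $\Re\F\ge c>0$. Splitting $\log\Re\F$ in the same way gives $\D$ with $|\D|^2=\Re\F$ on $\R$. Both $\log\F$ and $\log\D$ belong to $\C+\Pi_+H^5$. Set
\[
 \beta:=\frac\pi2(1+v),\qquad\Psi:=-\frac{4i}\pi\,\frac{\D^2}{\F},\qquad X:=\varphi+N\vartheta+\arg\Psi ,
\]
where $\varphi\in[0,2\pi)$ is a parameter. On $\R$, $|\Psi|=\frac4\pi\sin\beta$ and $\arg\Psi=2\arg\D-\beta$.

\begin{Lemma}\label{Lnev}
For large $N$ and every $\varphi$ there is $\tilde u:\R\to\{-1,1\}$ with the following properties.
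\begin{enumerate}
\item $\tilde u=1$ exactly where $X\in(-\beta_-,\beta_+)+2\pi\mathbb Z$. The continuous functions $\beta_\pm=\beta+O(N^{-3})$ do not depend on $\varphi$, and $X+\beta_-$, $X-\beta_+$ are strictly increasing.
\item $\tilde u-v$ is the boundary value of $\Re V$, where $V$ is holomorphic in $\C_+$, $\Re V$ is bounded, and
\[
 |V(z)-e^{i\varphi}\Theta(z)\Psi(z)|\le C|\Theta(z)|\big(N^{-3}+(N\Im z)^{-6}\big).
\]
\end{enumerate}
The constants are uniform for $v$ in a small $H^5$ ball.
\end{Lemma}

\begin{proof}
Let $\mathcal R:=\D/\bar\D$, and let $\mathcal R_<$ be its part with frequencies below $-N/2$. Then $\|\mathcal R_<\|_{H^1}=O(N^{-4})$. On $\C+\Pi_+H^1$ the antilinear operator $\mathcal Tf:=\overline{\Pi_-(\Theta\mathcal R_<f)}$ has norm $O(N^{-3})$. Moreover, $\Theta\mathcal Rf-\overline{\mathcal Tf}$ belongs to the Hardy space $H^\infty(\C_+)$.

By contraction, the system $f_1=-\mathcal Tf_2$, $f_2=1-\mathcal Tf_1$ has a solution with $f_1=O(N^{-3})$ and $f_2=1+O(N^{-3})$. Both $b:=\bar f_2+\Theta\mathcal Rf_1$ and $\Theta\mathcal R\bar b=\Theta\mathcal Rf_2+\bar f_1$ lie in $H^\infty(\C_+)$. Put
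\[
 B:=b/\D,\qquad A:=\F B-2\Theta\D f_1 .
\]
From $\F+\bar\F=2|\D|^2$ we obtain $\bar A+\F\bar B=2\D f_2$. Thus $A$, $B$, $\Theta\bar A$, $\Theta\bar B$ lie in $H^\infty(\C_+)$ and are continuous up to $\R$. Also $\D B$ and $\D A/\F$ equal $1+O(N^{-3})$.

Hence $I_A:=\Theta\bar A/A$ and $I_B:=\Theta\bar B/B$ are nonconstant inner functions, continuous up to $\R$. Their arguments are therefore strictly increasing. On $\R$ they equal $\Theta\mathcal R\bar\F/\F$ and $\Theta\mathcal R$ up to $O(N^{-3})$. Splitting the smooth factors at frequency $-N/2$ and using the maximum principle, we get
\begin{equation}\label{inner}
 |I_A(z)|+|I_B(z)|\le C(e^{-N\Im z/2}+N^{-3}).
\end{equation}

With principal logarithms, define
\[
 \frac{i\pi}2V:=\log\frac A{\F B}+\log(1+e^{i\varphi}I_A)-\log(1-e^{i\varphi}I_B).
\]
At a real point write $e^{i\varphi}I_B=e^{ix}$ with $0<x<2\pi$, and $a:=\arg(A/B)=\pi v/2+O(N^{-3})$. Then
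\[
 \frac\pi2(\Re V+v)=a+\arg(1+e^{i(x-2a)})-\frac{x-\pi}2 .
\]
This is $\pi/2$ for $x<\pi+2a$ and $-\pi/2$ for $x>\pi+2a$. Since $x=X+\beta+O(N^{-3})$ modulo $2\pi$, and the two switching conditions are $e^{i\varphi}I_B=1$ and $e^{i\varphi}I_A=-1$, item 1 follows.

For item 2 we use the identity
\[
 e^{i\pi V/2}-1=\frac{2\Theta\D\,(e^{i\varphi}f_2-f_1)}{\F B\,(1-e^{i\varphi}I_B)} .
\]
Together with \eqref{inner}, it gives the estimate for $N\Im z\ge C_0$, with $C_0$ large. For $N\Im z\le C_0$ we have $|\Theta|\ge c$. There $|V'|\le C/\Im z$ because $\Re V$ is bounded, so $V$ grows at most logarithmically in $1/(N\Im z)$. This completes the proof.
\end{proof}

The response to such a control lags behind it by the angle $\psi$. The next lemma follows this lag through all levels $l$. Put $c_1:=\frac14\inf\,(1-|\cos\beta|)\sin\beta$, which does not depend on $\vartheta$.

\begin{Lemma}\label{Ltest}
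Fix $t_1\in\R$ and $\eps_*>0$. For large $N$ there are controls $\tilde u$ satisfying item 1 of Lemma \ref{Lnev} such that $\tilde\sigma_l:=K_l*(\tilde u-v)$ has the following properties, uniformly in $\varphi$ and in $|t-t_1|\le N$.
\begin{enumerate}
\item $\tilde\sigma_0=k_0(\omega)\,a_N\big(\cos(X-\psi^N)+\cos\beta+O(N^{-2})\big)$. The functions $a_N,\psi^N$ do not depend on $\varphi$, $a_N\to|\Psi|$ uniformly, and $\psi^N\to\psi$ uniformly with its first derivative.
\item $\tilde\sigma_l\to0$ for each fixed $l$.
\item If $\omega s_l\ge\eps_*$ and $\dist(X-\psi_l,2\pi\mathbb Z)=o(1)$, then $\tilde\sigma_l\ge c_1k_l(\omega)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: a formula for the convolution.} Fix $t$ and write $\omega=\omega(t)$, $\nu_l=\nu_l(\omega)$. With independent standard exponential variables $e_j^\pm$, put
\[
 Z_l:=\sum_{j>l}\Big(\frac{e_j^+}{\lambda_j-i\omega}-\frac{e_j^-}{\lambda_j+i\omega}\Big)\in\C_+,\qquad Z^*:=\sum_j\frac{e_j^++e_j^-}{|\lambda_j+i\omega|}\ge|Z_l| .
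\]
If $f$ is bounded and holomorphic near $\overline{\C_+}$, then
\begin{equation}\label{tilt}
 K_l*f(t)=k_l(\omega)\,\E\big[f(t+Z_l)e^{-i\omega Z_l}\big].
\end{equation}
For a single factor $\int_0^\infty\lambda e^{-\lambda x}f(t\pm x)\dd x$, this is the rotation of the ray of integration to the direction $1/(\lambda\mp i\omega)$. The general case follows by composition and dominated convergence, since $\E e^{\omega\Im Z_l}=k_l(\omega)^{-2}$.

Direct computation and \eqref{weyl} give, for $0<\theta<1$ and $x>0$,
\begin{gather*}
 \E Z_l=\frac{2i\nu_l}\omega,\qquad\E|Z_l-\E Z_l|^2=\frac{2\nu_l}{\omega^2}=O(N^{-3/2}),\\
 \E e^{\theta\omega Z^*}\le e^{C_\theta\sqrt N},\qquad\E e^{-x\omega\Im Z_l}\le(1+x)^{-2\nu_l}.
\end{gather*}
Integrating the last bound against $x^{q-1}$ yields $\E(\omega\Im Z_l)^{-q}\le\nu_l^{-q}$ for integers $1\le q\le\nu_l$.

\emph{Step 2: asymptotics.} Let
\[
 \mathcal E_l:=\Theta(t+Z_l)e^{-i\omega Z_l}/\Theta(t),\qquad\Psi_l(t):=\E[\Psi(t+Z_l)\mathcal E_l].
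\]
We have $|\mathcal E_l|\le e^{(\omega-N)Z^*}$, and $(\omega-N)/\omega$ is bounded away from $1$. So there are $p>1$ and $C_1$ such that
\begin{equation}\label{tail}
 \E\big[(1+Z^*)^4e^{p(\omega-N)Z^*};\ Z^*>C_1N^{-1/2}\big]\le e^{-\sqrt N}.
\end{equation}
On the complementary event,
\begin{equation}\label{good}
 \mathcal E_l=\exp\Big(iNZ_l^2\int_0^1(1-x)\vartheta''(t+xZ_l)\dd x\Big).
\end{equation}
Hence $\E|\mathcal E_l|^p\le C$. By the mean and variance of $Z_l$, $\Psi_l=\Psi e^{-i\psi_l}+o(1)$ uniformly in $l$ and $t$.

The derivatives of $Z_0$ with respect to $t$ are $O(Z^*)$, and $\Psi$ has four bounded derivatives in $\overline{\C_+}$. We differentiate under the expectation, using \eqref{good} on one event and \eqref{tail} on the other. It follows that $\Psi_0$ is bounded in $C^4(\R)$, uniformly in $N$. Write $\Psi_0=a_Ne^{i(\arg\Psi-\psi^N)}$. Then $a_N\to|\Psi|$ and $\psi^N\to\psi$, and by interpolation $(\psi^N)'\to\psi'$.

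Let $\tilde u,V$ be given by Lemma \ref{Lnev}. We apply \eqref{tilt} to $V(\cdot+i\delta)$, take real parts and let $\delta\downarrow0$. H\"older's inequality gives, whenever $\nu_l$ exceeds a sufficiently large constant $\nu_*$,
\begin{equation}\label{wkb}
 K_l*(\tilde u-v)=k_l(\omega)\Big(\Re(e^{i\varphi}\Theta\Psi_l)+O(N^{-3}+\nu_l^{-6})\Big).
\end{equation}

\emph{Step 3: the term $\cos\beta$.} Let $\chi$ be a cutoff equal to $1$ for $|t-t_1|\le N$, with transitions of a fixed shape. Convolve $\chi a_N\cos\beta$ with $\sqrt N\eta(\sqrt N\,\cdot)$, where $\hat\eta\in C_c^\infty(-1,1)$ is even, real and equal to $1$ near $0$. The result $b_N$ differs from $\chi a_N\cos\beta$ by $O(N^{-2})$ and has exponential type at most $\sqrt N$. Put $\varrho:=k_0(\omega)b_N$.

Since $|k_0'/k_0|\le C|\xi|^{-1/2}$ for $|\arg\xi|\le\pi/4$, there is $r_0>0$ with
\[
 |\varrho(t+\zeta)|\le Ck_0(\omega(t))e^{C\sqrt N|\zeta|}\qquad(\zeta\in\C,\ |\zeta|\le r_0).
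\]
Cauchy's estimate with radius $\min\{r_0,q/\sqrt N\}$ gives $|\varrho^{(q)}|\le Ck_0(\omega)(C(\sqrt N+q))^q$. By \eqref{gev}, for $l\ge1$,
\begin{equation}\label{off}
 |P_l(D)\varrho|\le Ck_0(\omega)P_l(C\sqrt N)\le CN^{-1}k_l(\omega).
\end{equation}
The same argument in $L^2$ gives $\|P(D)\varrho\|_{H^5}\le N^Ck_0(N)P(C\sqrt N)\le e^{-c\sqrt N}$.

We now apply Lemma \ref{Lnev} to $v+P(D)\varrho$ in place of $v$. This changes $\beta$ and $\Psi$ by exponentially small amounts, which the error terms absorb. For the resulting $\tilde u$, the function $\tilde\sigma_l$ equals the right-hand side of \eqref{wkb} plus $P_l(D)\varrho$. Since $\nu_0^{-6}=O(N^{-3})$, item 1 follows. By \eqref{off}, so does item 2, and so does item 3 for $\nu_l\ge\nu_*$, after enlarging $\nu_*$.

\emph{Step 4: the levels with $\nu_l\le\nu_*$.} Here $\psi_l=o(1)$. Also $\lambda_{l+1}\ge\omega$ for large $N$, because the number of $\lambda_j$ in $[\omega,2\omega]$ tends to infinity. Thus $\eps_*^2\le\omega^2s_l^2\le4\nu_*$, and the densities $\omega^{-1}K_l(x/\omega)$ are uniformly bounded and tight.

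Let $X(t)=o(1)$ modulo $2\pi$. Then $x\mapsto(\tilde u-v)(t+x/\omega)$ is close in $L^1_{\rm loc}$ to the $2\pi$-periodic function equal to $1-v(t)$ for $|x|<\beta(t)$ and to $-1-v(t)$ for $\beta(t)<|x|\le\pi$. So $\tilde\sigma_l(t)=F(0)+o(1)$, where $F$ is the convolution of this function with the rescaled density.

The function $F$ is even and has mean zero. It is nonincreasing on $[0,\pi]$, since each factor $(1-c\,\partial_x^2)^{-1}$ preserves this property, by the maximum principle for the derivative. Therefore
\[
 \frac4\pi k_l(\omega)\sin\beta=\frac1\pi\int_{-\pi}^\pi F(x)(1+\cos x)\dd x\le2F(0).
\]
As $k_l(\omega)\ge e^{-2\nu_*}$, item 3 follows.
\end{proof}

\subsection{The comparison inequality}

\begin{Lemma}\label{Lcomp}
Let Assumption \ref{A3} hold, and let $t_1$ be an interior point of $I$ with $\sigma(t_1)\ne0$. There are constants $\kappa,C_*$ such that the following holds for every phase $\vartheta$, every $\Lambda>0$, and all large $N$, uniformly under translations of $\vartheta$.

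Put $M:=\lceil C_*\sqrt{N\|\vartheta'\|}\,\rceil$. Suppose that an $M$-cluster in $I\cap[t_1,t_1+N]$ has right endpoint $t^*$, and that $\sigma$ has at most $\Lambda N$ distinct zeros in $[t_1,t^*]$. Then
\begin{equation}\label{comp}
 \psi(t^*)\le\kappa+\int_{\mathcal S}|\psi'|\dd t ,
\end{equation}
where $\mathcal S$ is the union of those maximal intervals of constancy of $u$ in $[t_1,t^*]$ whose length is at most $7/N$.
\end{Lemma}

\begin{proof}
We may assume $\psi(t^*)\ge1$. Choose $\eps_*$ with $20\eps_*^2(\|w\|+2)<c_1$, take $\tilde u$ from Lemma \ref{Ltest}, and put $z:=w-(\tilde u-v)$. Then $z=u-\tilde u$ on $I$, and $z_0=\sigma-\tilde\sigma_0$.

\emph{The left path.} Fix $r>0$ with $[t_1-2r,t_1+2r]\subset I\cap\{\sigma\ne0\}$. Since $K_l*w(t_1)\to u(t_1)-v(t_1)\ne0$, there is $l_0$ with $|K_{l_0}*w(t_1)|>2(\|w\|+2)s_{l_0}^2/r^2$. This $l_0$ does not depend on $\vartheta$. For large $N$, Lemmas \ref{Ltest} and \ref{Lsturm} give a path from level $l_0$ that starts at $t_1$ and stays in $[t_1-r,t_1+r]$.

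\emph{The right path.} Let $t_2$ be the midpoint of the cluster, and from now on write $\omega=\omega(t_2)$. Let $l_*$ be the last level with $\omega s_l\ge2\eps_*$. Then $\omega s_{l_*}\to2\eps_*$ and $\lambda_{l_*}/\omega\to\infty$, so $\nu_{l_*}(2\omega/\eps_*)\to8$. We apply Lemma \ref{Lclu} at the frequency $2\omega/\eps_*$. For a suitable $C_*$, independent of $\vartheta$, it gives
\begin{equation}\label{dom}
 |K_l*w|\le\tfrac14c_1k_l(\omega)\quad\text{on the cluster, for }l\le l_* .
\end{equation}

Let $\tau$ be the first time after $t_2$ with $X(\tau)\in2\pi\mathbb Z$, and put $\tau_l:=\tau+\psi_l(t_2)/\omega$ for $l\le l_*$. These points are within $O(1/N)$ of $t_2$, hence in the cluster. On that scale $\psi_l$ and $\log k_l(\omega(\cdot))$ vary by $o(1)$. So $X-\psi_l=o(1)$ modulo $2\pi$ between $\tau_l$ and $\tau_{l+1}$ for $l<l_*$, and at $\tau_{l_*}$ for $l=l_*$. By Lemma \ref{Ltest} and \eqref{dom}, $z_l\le-\frac12c_1k_l(\omega)$ at all these points.

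Since $k_{l_*}(\omega)\ge1/2$, the choice of $\eps_*$ allows us to continue the path by item 1 of Lemma \ref{Lsturm}, with radius $1/\omega$. Also $\tau_{l_*}=\tau+o(1/\omega)$. Item 2 of that lemma now yields
\begin{equation}\label{count}
 S(z_0;[t_1,\tau_0])\le l_0+S\big(u-\tilde u;(t_1-2r,\tau+2/\omega)\big).
\end{equation}

\emph{Counting.} Let $I_1,\dots,I_q$ be the maximal intervals of constancy of $u$ in $[t_1,t_2]$. Regard $\varphi$ as uniformly distributed. Let $E_j$ be the event that $\tilde u=u$ on $I_j$, and $E_j'$ the event that $\sigma\tilde\sigma_0\ge0$ on $I_j$.

On $I_j$ the function $u-\tilde u$ is zero or has the sign of $u$, and it vanishes identically exactly when $E_j$ occurs. Almost surely no two consecutive $E_j$ occur, since this would require a common switching point. Deleting nonadjacent interior terms from an alternating sequence removes two sign changes per term. So, with an absolute constant $C_0$,
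\[
 S\big(u-\tilde u;(t_1-2r,\tau+2/\omega)\big)\le q-2\sum_j1_{E_j}+C_0 .
\]
If $E_j'$ fails, then $z_0$ has the sign of $\sigma$ somewhere in $I_j$. Further, $X-\psi^N$ increases by $\psi(t^*)+o(1)$ on $[\tau,\tau_0]$. At the points of this interval where $X-\psi^N\in\pi\mathbb Z$, the signs of $z_0$ alternate, by Lemma \ref{Ltest} and \eqref{dom}. Hence
\[
 S(z_0;[t_1,\tau_0])\ge q-2\sum_j1_{E_j'}+\psi(t^*)/\pi-C_0 .
\]
Inserting both bounds in \eqref{count} and averaging, we find
\begin{equation}\label{avg}
 \psi(t^*)\le\pi(l_0+2C_0)+2\pi\sum_j\big(\mathbb P(E_j')-\mathbb P(E_j)\big).
\end{equation}

Suppose $u=1$ on $I_j=(a,b)$, and write $[f]:=f(b)-f(a)$. Item 1 of Lemma \ref{Lnev} and item 1 of Lemma \ref{Ltest} give
\begin{align*}
 2\pi\mathbb P(E_j)&=\big(\beta_-(a)+\beta_+(b)-[X]\big)_+,\\
 2\pi\mathbb P(E_j')&\le\big(\beta(a)+\beta(b)-[X]+[\psi^N]+CN^{-2}\big)_+ .
\end{align*}
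The case $u=-1$ is the same, with $\pi-\beta$ in place of $\beta$. If $b-a>7/N$, then $[X-\psi^N]>2\pi$ and $\mathbb P(E_j')=0$. So the last term of \eqref{avg} is at most $\int_{\mathcal S}|(\psi^N)'|\dd t+O(1/N)$. Since $|\mathcal S|\le7\Lambda+1$ and $(\psi^N)'\to\psi'$, we obtain \eqref{comp} with $\kappa:=\pi(l_0+2C_0)+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tcore}]
Choose $t_1$ as in Lemma \ref{Lcomp}, and suppose that $t'\in I$ is a zero of infinite order. Since $K_0$ is even, we may reverse time and assume $t'>t_1$.

Let $\vartheta'$ approximate $2e^{c(t-t_1)}$ on $[t_1,t']$, with $cd^2/4>\kappa+2$. By \eqref{psi} we can arrange that $\psi>\kappa+2$ on $[t_1,t']$ and $\int_{t_1}^{t'}|\psi'|<1$.

For every $M$ there is an $M$-cluster ending at $t'$. By Rolle's theorem, a limit of $M$-clusters is an $M$-cluster, so there is a first one in $[t_1,t']$. Every earlier interval of length $c_0/M$ contains fewer than $M$ zeros. Hence $\sigma$ has $O(M^2)=O(N)$ distinct zeros up to the end of the first cluster. Now \eqref{comp} gives a contradiction.

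Next let $I=[t_0,\infty)$, and let $\mathcal Z(t)$ be the number of distinct zeros in $[t_1,t]$. Fix a phase with $\psi>\kappa+2$ on $[0,1]$ and $\int_0^1|\psi'|<1$. For large $t$, translate it by $t$, and take $N$ between $C_2(\mathcal Z(t)+t)$ and twice this number, where $C_2:=2+7\|\psi'\|$. The part of $\mathcal S$ before $t$ then contributes at most $1$ to \eqref{comp}.

Considering the first cluster as before, we conclude that no $M$-cluster ends in $[t,t+1]$. Therefore $\mathcal Z(t+1)\le\mathcal Z(t)+CM^2\le C(\mathcal Z(t)+t)$, which proves the last claim.
\end{proof}

\section{Structure of the optimal control: main results}\label{S5}

We return to problem (P). If the function $v$ of Lemma \ref{Lred} takes values in $(u_a,u_b)$ on a compact interval, then Assumption \ref{A3} holds there after an affine normalization and an extension of $v$.

\subsection{Junctions}

\begin{Theorem}\label{Tjun}
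Let Assumptions \ref{A1} and \ref{A2} hold. At every $t_0\in(0,T)$ at least one of the following is true.
\begin{enumerate}
\item[(a)] $\bar u$ is regular near $t_0$.
\item[(b)] $t_0$ lies in a singular arc, on which $\bar u$ is of class $C^4$.
\item[(c)] $t_0$ is a Lebesgue point of $\bar u$ with value $u_a$ or $u_b$.
\end{enumerate}
Moreover, let $t_0\in(0,T)$ be an endpoint of a singular arc. Then along the arc $\bar u(t)\to u_a$ or $\bar u(t)\to u_b$, and $\bar u'(t)\to0$, as $t\to t_0$. On the other side of $t_0$, the control is not constant on any interval adjacent to $t_0$.

In particular, an optimal control made of finitely many bang and singular arcs is either bang-bang or singular on all of $(0,T)$.
\end{Theorem}

\begin{proof}
If (a) fails, then $t_0$ is a zero of infinite order. With $w$ as in \eqref{red}, formula \eqref{chain} gives
\begin{equation}\label{flat}
 K_l*w(t_0)=0\quad\text{for all }l.
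\end{equation}
Since $v$ is continuous, for small fixed $r$ we have
\[
 \int_{|t-t_0|<r}K_l(t_0-t)\,(\bar u(t)-v(t_0))\dd t\to0 .
\]
Hence $v(t_0)\in[u_a,u_b]$. If $u_a<v(t_0)<u_b$, Theorem \ref{Tcore} shows that $\sigma=0$ near $t_0$, and (b) holds. If $v(t_0)$ is a bound, the integrand has one sign. Then (c) follows from $K_l\ge c/s_l$ on $[-cs_l,cs_l]$ and $s_{l+1}/s_l\to1$.

Now let $t_0$ be a left endpoint of a singular arc; right endpoints are symmetric. By the above, $v(t_0)$ is a bound, say $u_b$. On the arc, $w=0$ and $v=\bar u\le u_b$. If $v'(t_0)\ne0$, then $w\le u_b-v\le-c|t-t_0|$ just before $t_0$. This gives $K_l*w(t_0)\le-c's_l+Cs_l^2<0$ for large $l$, contrary to \eqref{flat}.

Finally, suppose that $\bar u$ equals a constant $u_*$ on $(t_-,t_0)$, and take $t_+$ in the arc. On $(t_-,t_+)$, the function $\sigma$ differs from $\gamma(D)((\bar u-u_*)1_{(t_0,t_+)})$ by an analytic function. Lemma \ref{LWH} gives $\bar u=u_*$ on $(t_0,t_+)$. So $\sigma$ is analytic on $(t_-,t_+)$ and vanishes there identically. This contradicts the maximality of the arc.
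\end{proof}

\subsection{Wide control bounds}

When the bounds are far apart, one might expect them to be inactive most of the time. The next theorem gives a dense class of initial states for which this is false, apart from a trivial case. For $T=\infty$, the interval $[\eps,T-\eps]$ means $[\eps,\infty)$, and similarly for $[0,T-\eps]$.

\begin{Theorem}\label{Twide}
Let Assumptions \ref{A1} and \ref{A2} hold, let $u_a<0<u_b$, and replace the bounds by $Ru_a$, $Ru_b$. Given $y_0$, $y_d$ and $\eps\in(0,T/2)$, the following holds for all sufficiently large $R$.
\begin{enumerate}
\item On $[\eps,T-\eps]$, either $\sigma\equiv0$ or $\bar u$ is regular.
\item Suppose that $y_0=\mu(-\Delta)^{-1}g+e^{T_0\Delta}y_1$ for some $\mu\in\R$, $T_0>0$ and $y_1\in L^2(\Omega)$. Then either $\bar u\equiv\mu$ on $(0,T)$, or $\bar u$ is regular on $[0,T-\eps]$.
\end{enumerate}
\end{Theorem}

For example, let $T<\infty$, $y_0=0$ and $0\le y_d\not\equiv0$. Then $u=0$ is not optimal, so for large $R$ the control is bang-bang with finitely many switchings on $[0,T-\eps]$.

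For the infinite horizon we need a lemma.

\begin{Lemma}\label{Linf}
If $T=\infty$, then $\gamma>0$ on $\R$. For every $\delta>0$ there is a Schwartz function $\eta$ such that $\|m(D)u-\eta*\gamma(D)u\|\le\delta\|u\|$ for all $u\in L^\infty(\R)$.
\end{Lemma}

\begin{proof}
If $\gamma(\xi)=0$, then $Y_+$ vanishes on $\Omega_o$, and by analyticity on $\Omega\setminus\bar\Omega_c$. So $Y_+\in H^2(\Omega)$ has compact support. Multiply $i\xi Y_+-\Delta Y_+=1_{\Omega_c}$ by $\Delta\bar Y_+$ and integrate. The right-hand side gives zero, and the real part gives $\Delta Y_+=0$. Then $Y_+=0$, which is impossible.

For the second claim take $\hat\eta=\chi(\cdot/\Lambda)m/\gamma$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. The symbol $m-\hat\eta\gamma$ tends to zero in $H^1$ as $\Lambda\to\infty$, so its kernel tends to zero in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Twide}]
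In case 2, extend $\bar u$ by $\mu$ to $(-T_0,0)$, with the state $\mu(-\Delta)^{-1}g+y_1$ at time $-T_0$. Extend $\sigma$ by its defining formula. Lemma \ref{Lred} does not use optimality, so it applies with $t_-=-T_0$. In case 1 take $t_-=0$. In both cases take $t_+=T$.

We claim that $v/R\to0$ uniformly on the interval in question. Since $J(\bar u)\le J(0)$, the response to $u^\circ$ is bounded in $L^2(\Omega_o\times(t_-,T))$ independently of $R$.

If $T<\infty$, Titchmarsh's theorem shows that $u^\circ/R\rightharpoonup0$ in $L^2(\R)$. By compactness, $m(D)u^\circ/R\to0$ locally uniformly and $\bar y(T)/R\to0$ in $L^2(\Omega)$. The claim follows from \eqref{h} and \eqref{v}. If $T=\infty$, then $h$ does not depend on $R$, and $\|\gamma(D)u^\circ\|\le C$. The claim follows from Lemma \ref{Linf}.

For large $R$, therefore, $v$ lies strictly between the bounds, and Theorem \ref{Tcore} applies on every compact subinterval. This proves item 1.

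In case 2 it remains to consider a singular arc $(0,t_1)$. Lemma \ref{LWH}, applied to $\bar u-\mu$ as in the previous proof, gives $\bar u=\mu$ on $(0,t_1)$. For large $R$ the number $\mu$ is not a bound. Theorem \ref{Tjun} then forces $t_1=T$.
\end{proof}

\subsection{The number of switchings}

\begin{Theorem}\label{Trate}
Let $T=\infty$, and let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $\sigma$ does not vanish on a half-line. This is the case in item 2 of Theorem \ref{Twide}, unless $\bar u\equiv\mu$.

Then $\bar u$ is regular on some interval $[t_1,\infty)$. Let $\mathcal N(t)$ be the number of its switchings in $[t_1,t]$, and let $L(t):=-\log\sup_{s\ge t}|\sigma(s)|$. There is $C$ such that, as $t\to\infty$,
\[
 e^{(4\pi/d^2-o(1))t}\le\mathcal N(t)\le e^{Ct},\qquad e^{(2\pi/d^2-o(1))t}\le L(t)\le e^{Ct}.
\]
\end{Theorem}

\begin{proof}
Since $J(\bar u)<\infty$, we have $\sigma(t)\to0$. By \eqref{v} and Lemma \ref{Linf}, $v(t)\to0$, and $v'$ is bounded on $[1,\infty)$. So $v$ stays away from the bounds on some $[t_1,\infty)$, and $\bar u$ is regular there by Theorem \ref{Tcore}. We use the normalization of Section \ref{S4}, which changes $L$ by a constant.

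\emph{Step 1: localization.} Let $\chi$ be a cutoff supported in $[a,b]\subset[t_1,\infty)$ and equal to $1$ on $[a+\delta,b-\delta]$. Let its two transitions have a fixed shape, and denote their union by $\mathcal B$. Factor by factor one checks that
\[
 \|P_l(D+\eta)\sigma\|\le\|w\|\prod_j(1+|\eta|/\lambda_j)^2\le Ce^{C\sqrt{|\eta|}}\qquad(\eta\in\R).
\]
On each transition $\chi$ agrees with a translate of a fixed compactly supported cutoff, whose Fourier transform is $O(e^{-c|\eta|^{2/3}})$. Hence $\|P_l(D)(\chi\sigma)\|\le C_\delta$.

Put $f:=\chi\sigma$. The weak-$*$ limit $w^\chi$ of $P_l(D)f$ is supported in $[a,b]$, equals $w$ on $[a+\delta,b-\delta]$, and satisfies $\widehat{w^\chi}=P\hat f$ on $\C$.

\emph{Step 2: a weighted inequality.} Write $L=L(a)$, and let $a$ be large. We use two choices of parameters:
\begin{align*}
 {\rm(i)}\quad&\theta=3/4,&&0\le\alpha\le\pi L/(4d^2),&&\rho=0;\\
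 {\rm(ii)}\quad&\theta\in(0,1)\text{ fixed},&&\alpha=\theta^2\pi L/d^2,&&\rho=1/(4\alpha).
\end{align*}
With $\zeta=\xi+i\alpha$, Parseval's identity gives
\begin{equation}\label{popov}
 \int e^{2\alpha t}w^\chi(f+\rho f')\dd t=\frac1{2\pi}\int\Re\big[P(\zeta)\overline{(1+i\rho\zeta)}\big]\,|\hat f(\zeta)|^2\dd\xi .
\end{equation}
Define $\xi_1$ by $d\sqrt{2\xi_1}=\theta L$. For $\xi\ge\xi_1$, \eqref{weyl} gives
\[
 0\le\arg P(\zeta)\le(1+o(1))\frac{2\alpha\nu_0(\xi)}\xi\le(1+o(1))\frac{\alpha d^2}{\theta L}.
\]
In case (i) this is less than $\pi/2$. In case (ii) it is at most $\theta\pi+o(1)$, while $\arg(1+i\rho\zeta)$ tends to $\pi/2$ from below. In both cases the integrand on the right of \eqref{popov} is nonnegative for $|\xi|\ge\xi_1$. For $|\xi|\le\xi_1$ the bracket has modulus at most $e^{(\theta+o(1))L}$. As $|f|\le e^{-L}$, the right-hand side is at least $-o(1)\int e^{2\alpha t}|f|\dd t$.

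On $[a+\delta,b-\delta]$ put $E:=-w\sigma=|\sigma|+v\sigma\ge c|\sigma|$. Then $w\sigma'=-E'+v'\sigma$. We integrate by parts on the left of \eqref{popov}, using $2\alpha\rho\le1/2$ and $\rho=o(1)$. The boundary terms are bounded by $C\rho\int_{\mathcal B}|(e^{2\alpha t}f)'|\dd t$. The result is
\begin{equation}\label{cacc}
 \int_{a+\delta}^{b-\delta}e^{2\alpha t}|\sigma|\dd t\le C_\delta\int_{\mathcal B}e^{2\alpha t}(|\sigma|+\rho|\sigma'|)\dd t ,
\end{equation}
with $C_\delta$ independent of $\alpha$, $a$ and $b$.

\emph{Step 3: decay.} Suppose that $A_j:=\int_j^{j+1}e^{2\alpha t}|\sigma|\dd t\to0$ for some $\alpha\ge0$. This is true for $\alpha=0$. Case (i) of \eqref{cacc}, with $\delta=1$ and $b\to\infty$, gives $\sum_{j'>j}A_{j'}\le CA_j$ for large $j$. So $A_j$ decays geometrically, at a rate independent of $\alpha$, and $\alpha$ can be increased by a fixed amount. Hence $\sigma$ decays faster than every exponential in the mean.

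All derivatives of $\sigma$ are bounded. Interpolation on half-lines therefore gives
\[
 \sup_{s\ge t}|\sigma'(s)|\le e^{-(1-o(1))L(t)},\qquad e^{-L(t)}\le\Big(\int_t^\infty|\sigma|\dd s\Big)^{1-o(1)} .
\]
We may thus let $b\to\infty$ in case (ii). For fixed $\tau>\delta$ we obtain
\[
 L(a+\tau)\ge\Big(1+\frac{2\pi\theta^2(\tau-\delta)}{d^2}-o(1)\Big)L(a).
\]
Iterate, let $\theta\uparrow1$ and $\delta\downarrow0$, and then let $\tau\downarrow0$. This proves the lower bound for $L$.

\emph{Step 4: counting.} Take $b=a+3$ and $\delta=1$. Then $|\widehat{w^\chi}|\le C$ on $\R$, and $|\widehat{w^\chi}|\le e^{-L/2}$ for $|\xi|\le cL^2$. Suppose that $u$ is constant on an interval of length $r$ in $[a+1,a+2]$. There $w$ has one sign and $|w|\ge c$. Testing $w^\chi$ with a smooth bump on this interval gives, for every $q\ge2$,
\[
 c\le C_qL^2\big(e^{-L/2}+(rL^2)^{-q}\big).
\]
Hence $r\le L^{-2+o(1)}$, and so
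\begin{equation}\label{NL}
 \mathcal N(a+2)\ge L(a)^{2-o(1)} .
\end{equation}
This proves the lower bound for $\mathcal N$.

The same estimates give $\|w^\chi\|_{H^{-1}}\le CL(a)^{-2}$, which decays exponentially in $a$. Return to the original variables, with $t_-=0$ and $t_+=\infty$. A partition of unity, the definition of $w$ in Lemma \ref{Lred}, and the rapid decay of the kernel of $m(D)$ show that $(1+m(D))u^\circ\in H^{-1}(\R)$. Since $1+m\ge c>0$ by Lemma \ref{Linf}, we get $u^\circ\in H^{-1}(\R)$, and hence $v\in H^5(t_1,\infty)$.

So Assumption \ref{A3} holds on the whole half-line, and Theorem \ref{Tcore} gives $\mathcal N(t)\le e^{Ct}$. The upper bound for $L$ follows from \eqref{NL}.
\end{proof}

\begin{Remark}{\rm
Let $T<\infty$, and denote by $\sigma_u$ the switching function of a control $u$. For (P), the perturbed optimality system of \cite{DJV} reduces to $0\in\sigma_u+r+N_{\mathcal U}(u)$, where $N_{\mathcal U}$ is the normal cone and $\|r\|_{L^\infty}$ is bounded by a multiple of the size of the perturbation. Monotonicity gives $\|\sigma_u-\sigma\|_{L^\infty}\le C\|r\|_{L^\infty}^{1/2}$.

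Let $\bar u$ be regular on $I=[0,T-\eps]$, as in Theorem \ref{Twide}, with zeros of order at most $q\ge1$. Since $u=\bar u$ wherever $|\sigma|>\|\sigma_u+r-\sigma\|_{L^\infty}$, we obtain
\[
 \|u-\bar u\|_{L^1(I)}\le C\|r\|_{L^\infty}^{1/(2q)} .
\]
No growth condition has to be assumed.

On all of $(0,T)$, however, no H\"older estimate holds. Replace $\bar u$ by the farther bound on $(T-\delta,T)$. The new control $u$ solves the inclusion with $r=\sigma1_{(0,T-\delta)}-\sigma_u$. By the Gaussian bound for the heat kernel, $\|r\|_{L^\infty}$ is smaller than every power of $\delta$. Thus, with a remote actuator, the subregularity of \cite{DJV} can only hold in a form localized in time.}
\end{Remark}

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{Tfac}]
Let $|\arg\xi|\le\delta$ with $\delta$ small, and let $|\xi|\to\infty$. Put $\kappa_\pm:=e^{\pm i\pi/4}\sqrt\xi$. Let $Y^\kappa$ be the convolution of $g$ with the decaying fundamental solution of $\kappa^2-\Delta$ on $\R^n$. Hankel's expansion of this fundamental solution is
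\[
 \kappa^{(n-3)/2}e^{-\kappa r}\sum_{q\ge0}a_q\kappa^{-q}r^{-q-(n-1)/2},\qquad a_0>0 .
\]
It holds uniformly for $r$ in compact subsets of $(0,\infty)$ and $|\arg\kappa|\le\pi/3$, and may be differentiated.

\emph{Step 1: the boundary is negligible.} Let $d_c,d_o$ be the distance functions of $\Omega_c,\Omega_o$. By Assumption \ref{A1} there is $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\bar\Omega_c\cup\bar\Omega_o\cup\{d_c+d_o=d\}$. Then $d_c+d_o\ge d_1>d$ on the support of $\nabla\chi$, and
\[
 (\pm i\xi-\Delta)(Y_\pm-\chi Y^{\kappa_\pm})=[\Delta,\chi]Y^{\kappa_\pm}=:F_\pm .
\]
We use the weighted estimate of Combes and Thomas \cite{CT}. Put $\eta:=(1-2\delta)\sqrt{|\xi|/2}\le\Re\kappa_\pm$ and $W:=e^{-\eta d_o}(Y_\pm-\chi Y^{\kappa_\pm})$. Test the equation with $e^{-\eta d_o}\bar W$, and add the real part to $\pm$ the imaginary part. In $L^2(\Omega)$ norms this gives
\[
 \big((1-2\delta)|\xi|-2\eta^2\big)\|W\|_2\le2\|e^{-\eta d_o}F_\pm\|_2\le|\xi|^Ce^{-\eta d_1}.
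\]
So $\gamma$ differs from $\gamma_0:=\int_{\Omega_o}Y^{\kappa_+}Y^{\kappa_-}\dd x$ by at most $|\xi|^Ce^{-\eta(d+d_1)}$. For small $\delta$, this is exponentially small compared with $e^{-d\sqrt{2|\xi|}}$.

\emph{Step 2: an asymptotic expansion.} For $(x,x_+,x_-)\in\mathcal O:=\Omega_o\times\Omega_c\times\Omega_c$ put $r_\pm:=|x-x_\pm|-d\ge0$. Up to any prescribed power of $1/\xi$, the function $e^{d\sqrt{2\xi}}\gamma_0$ is a finite sum of powers of $\xi$ times integrals
\[
 \int_{\mathcal O}e^{-\sqrt\xi f}A,\qquad f:=e^{i\pi/4}r_++e^{-i\pi/4}r_- ,
\]
where $r_\pm$ and $A$ are analytic near $\bar{\mathcal O}$.

We apply Hironaka's theorem in the form stated by Atiyah \cite{At}. Near any point, a nonzero real analytic function becomes locally a monomial times a nonvanishing function, after a proper analytic map that is an isomorphism off its zero set. We apply this to the product of $r_+$, $r_-$, $r_++r_-$ and the polynomials defining $\mathcal O$. Each factor then has the same form. Up to a null set, the preimage of $\mathcal O$ is locally a union of orthants, and the Jacobian has one sign on each of them.

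On such an orthant $0\le r_\pm\le r_++r_-$, so the monomial $t^\alpha$ of $r_++r_-$ divides those of $r_\pm$. After a partition of unity, each integral is thus a finite sum of terms
\[
 \int_{[0,1]^{3n}}e^{-\sqrt\xi\,t^\alpha U}\tilde A\dd t
 =\frac1{2\pi i}\int_{\Re z=c}\Gamma(z)\,\xi^{-z/2}\int_{[0,1]^{3n}}t^{-z\alpha}U^{-z}\tilde A\dd t\dd z .
\]
Here $U,\tilde A$ are smooth, $U\ne0$, $|\arg U|\le\pi/4$, and $c>0$ is small. Integration by parts continues the inner integral meromorphically, with a discrete set of positive rational poles. In vertical strips it grows at most like $|z|^Ce^{\pi|\Im z|/4}$, and the decay of $\Gamma$ dominates this. Moving the contour to the right, we get
\[
 e^{d\sqrt{2\xi}}\gamma(\xi)\sim\sum_j\xi^{-b_j}Q_j(\log\xi),
\]
with real exponents $b_j\uparrow\infty$ and polynomials $Q_j$. These polynomials are real because $\gamma$ is real on $\R$.

\emph{Step 3: the expansion is not zero.} Otherwise, by the Cauchy--Schwarz inequality, $F(\kappa):=e^{\kappa d}\int_{\Omega_o}Y^\kappa\dd x$ would decay faster than every power on the rays $\arg\kappa=\pm\pi/4$. It is polynomially bounded between them. By the Phragm\'en--Lindel\"of principle it would decay in the same way for real $\kappa$.

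For real $\kappa$, however, positivity gives
\[
 F(\kappa)\ge c\,\kappa^{(n-3)/2}\operatorname{meas}\big(\mathcal O\cap\{r_+<1/\kappa\}\big)\ge\kappa^{-C}.
\]
For the last inequality, take an orthant at whose vertex $r_+=0$, and integrate the analytic Jacobian over a cube of side $c/\kappa$. This is a contradiction.

Let $a(\xi)$ be a sufficiently long partial sum of the expansion. For large $|\xi|$ with $|\arg\xi|<\pi$, it is holomorphic and has no zeros, and it is positive for real $\xi$. Put $\Phi:=d\sqrt{2\xi}-\log a$. Then $\Phi=d\sqrt{2\xi}+O(\log|\xi|)$ in this wide sector, and
\[
 \gamma=e^{-\Phi}\big(1+O(\xi^{-6})\big)\qquad\text{for }|\arg\xi|\le\delta .
\]

\emph{Step 4: choice of the sequence.} For large $\lambda$ define $n_*(\lambda):=\pi^{-1}\Im\Phi(i\lambda)$. By Cauchy's estimates, $n_*$ and all its derivatives are asymptotic to those of $d\sqrt\lambda/\pi$. Extend $n_*$ to a smooth nondecreasing function on $[0,\infty)$ that vanishes near $0$. Put
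\[
 \Phi_*(\xi):=\int_0^\infty\log(1+\xi^2/\lambda^2)\dd n_*(\lambda).
\]
Near infinity in the first quadrant, $\Im(\Phi-\Phi_*)$ is harmonic, is $O(|\xi|^{1/2})$, and vanishes continuously on both axes. Expanding it in a sine series in the angle, we see that $\Phi-\Phi_*$ is a convergent real power series in $\xi^{-2}$.

Let $\lambda_j$ be the first point where $n_*=j-1/2$. Then $\lambda_j\sim(\pi j/d)^2$, and
\[
 \log P(\xi)-\Phi_*(\xi)=\int_0^\infty\varpi(n_*(\lambda))\frac{2\dd\lambda}{\lambda(1+\lambda^2/\xi^2)},\qquad\varpi(x):=\lfloor x+\tfrac12\rfloor-x .
\]
A bounded range of $\lambda$ contributes a power series in $\xi^{-2}$. On the rest, substitute $x=n_*(\lambda)$, so that $\lambda^{(q)}(x)=O(x^{2-q})$. Since $\varpi$ is periodic with mean zero, it has bounded primitives of all orders.

Integrate by parts thirteen times. Then insert $(1+y)^{-1}=1-y+y^2-y^3/(1+y)$ with $y=\lambda^2/\xi^2$. The thirteenth derivative of the remainder term is $O(|\xi|^{-6}x^{-2})$, uniformly in the sector, and the other terms give convergent integrals. Hence
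\[
 \log P=\Phi+e_0+e_1\xi^{-2}+e_2\xi^{-4}+O(\xi^{-6}),\qquad e_0,e_1,e_2\in\R .
\]

It remains to remove $e_1$ and $e_2$. We have
\[
 \log(1+\xi^2/x)=2\log\xi-\log x+x\xi^{-2}-\tfrac12x^2\xi^{-4}+O(\xi^{-6}).
\]
Take $x_1=\lambda_j^2$ and $x_2=\lambda_{2j}^2$ with $j$ large. We change them so that $x_1+x_2$ decreases by $e_1$ and $x_1^2+x_2^2$ increases by $2e_2$. This changes $(x_2-x_1)^2$ by $O(x_2)$, so it is achieved by real changes of size $O(1)$.

After reordering the sequence, $\gamma P=c_\gamma(1+O(\xi^{-6}))$ with $c_\gamma>0$. Evenness and Cauchy's estimates in a smaller sector complete the proof.
\end{proof}

\end{document}
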